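# Innovations and concentration for chains with infinite memory beyond contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time series whose conditional law depends on the whole past through a parameter. The Kullback divergence between two conditional laws is assumed to be at most quadratic in this parameter, and the $j$-th lag moves the parameter by at most $a_j$. If $a_j=o(j^{-3/2})$, then, however large $\sum_j a_j$ may be, the stationary law is unique, satisfies a Gaussian bounded differences inequality, and is the law of a causal solution of a suitable recursion driven by iid innovations. Oracle inequalities for forecasting follow. The rate is optimal for the existence of innovations: we construct a uniformly mixing chain on four letters, with $a_j=O(j^{-3/2})$, that is not a causal solution of any such recursion.

*Key words.* Chains with infinite memory, innovations, standard filtrations, concentration inequalities, time series prediction.

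## 1. Introduction

Most nonlinear forecasting models have the form
$$X_t=F(X_{t-1},X_{t-2},\dots;\xi_t),\tag{1.1}$$
where the $\xi_t$ are independent and identically distributed (iid). Two properties make such a model usable. The first is causality: $X_t$ is a function of $\xi_t,\xi_{t-1},\dots$, so that a simulation forgets how it was started. The second is concentration, which lets one estimate the risk of a predictor from a single trajectory.

Doukhan and Wintenberger [12] obtain a causal solution when the Lipschitz coefficients of $F$ have sum less than one. Alquier and Wintenberger [1] prove oracle inequalities either under this contraction or under a bound on the coefficients $\theta_{\infty,n}(1)$ that enter Rio's inequality [20]. Their predictors, however, may have any Lipschitz constant, and the constant of a neural network is typically large. A series generated by adding noise to one of these predictors need not satisfy their assumptions. This raises a question: how fast must the memory fade for contraction to become unnecessary?

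For causality, this is a quantitative form of Wiener's problem on the existence of innovations [22]. A trivial tail is not sufficient [21]. The natural noise of an autoregression can fail even when the chain is uniformly ergodic [11], so one must be free to choose $F$. The known criteria on the transition kernel that allow strong dependence go back to Berbee [3]; see [4, 6, 9]. They require the total influence of the lags beyond $n$ to be roughly of order $1/n$. If the $j$-th lag has influence $a_j=Cj^{-\gamma}$ with $C$ arbitrary, they cover $\gamma>2$. The Gaussian concentration bounds of Chazottes, Gallo and Takahashi [8] cover the same range.

We show that the critical exponent for innovations is $3/2$. For chains with nondegenerate noise and bounded influences, in the sense of Assumption (SIM) below, we prove the following.

- If $a_j=o(j^{-3/2})$, McDiarmid's inequality holds up to a constant. The PAC-Bayesian oracle inequality for bounded predictors then holds at the usual rate.
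- If $a_j=o(j^{-3/2})$, the chain is a causal solution of (1.1) for an explicit $F$.
- There is a uniformly mixing chain with $a_j=O(j^{-3/2})$ that is a causal solution of (1.1) for no measurable $F$.

The exponent arises because small changes in successive conditional laws add up in squares. One lag at distance $r$ moves the law of the next $r$ observations by at most $\sqrt r\,a_r$ in total variation. About $r$ such lags therefore have an effect of order $r^{3/2}a_r$. When this is small, the chain contracts at the scale $r$, even if it does not contract in one step.

Section 2 gives the framework, Section 3 the results and their relation to earlier work, and Section 4 some examples. All proofs are in Section 5.

## 2. Preliminaries

The observations take values in a standard Borel space $\mathcal X$. A past is a sequence $x=(\dots,x_{-2},x_{-1})$, and $xz$ is the past obtained by appending a finite word $z$. We write $\rho[h]=\int h\,d\rho$, $\mathcal K$ for the Kullback divergence, and $d_{TV}(\rho,\rho')=\sup_A|\rho(A)-\rho'(A)|$. We use the Pinsker and Bretagnolle–Huber inequalities in the form
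$$d_{TV}\le\min\{\sqrt{\mathcal K},\,1-\tfrac12e^{-\mathcal K}\},\tag{2.1}$$
and the entropy inequality
$$\rho[h]\le\mathcal K(\rho,\rho')+\ln\rho'[e^h].\tag{2.2}$$

### 2.1. Assumptions on the observations

Let $P(\cdot\mid x)$ be the law of the next observation given the past $x$. We call the chain a smooth chain with infinite memory if the following holds.

**(SIM)** We have $P(\cdot\mid x)=Q_{f(x)}$, where $(Q_v)$ is a probability kernel indexed by a Borel subset of a separable Hilbert space, $f$ is measurable, and
$$\mathcal K(Q_v,Q_w)\le\|v-w\|^2,\qquad \|f(x)-f(y)\|\le\sum_{j\ge1}a_j\mathbf 1_{x_{-j}\ne y_{-j}},\qquad\sum_ja_j<\infty.$$

A constant in the first inequality can be absorbed by rescaling the parameter. Replacing $a_j$ by $\sup_{i\ge j}a_i$ preserves the rates considered here, so we take $(a_j)$ nonincreasing. For $n\ge0$ put
$$A_n=\sum_{j>n}a_j,\qquad \sigma_n^2=\sum_{j>n}a_j^2 .$$
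A *stationary law* is the law of a stationary process such that $X_t$ has conditional law $P(\cdot\mid X_{<t})$ given $X_{<t}$.

### 2.2. Innovations

A stationary law *has innovations* if, for some measurable $F$ and some iid sequence $(\xi_t)$, it is the law of a solution of (1.1) in which each $X_t$ is $\sigma(\xi_s,s\le t)$-measurable. In that case
$$\mathbb P(X_t\in\cdot\mid\xi_s,\ s<t)=P(\cdot\mid X_{<t}).\tag{2.3}$$
Thus the past innovations determine the past observations and give no further help in forecasting.

More generally, the filtration of the process is *standard* if a copy of the process is adapted to some independent sequence $(\xi_t)$ and satisfies (2.3); see [6, 14].

Two processes $X,X'$ form a *co-adapted pair* if they are adapted to a filtration $(\mathcal H_t)$ and, given $\mathcal H_{t-1}$, the variables $X_t$ and $X'_t$ have laws $P(\cdot\mid X_{<t})$ and $P(\cdot\mid X'_{<t})$.

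### 2.3. The predictors, the risk and the estimator

For forecasting, let $\mathcal X$ be a Borel subset of a separable Hilbert space and assume $\mathbb E\|X_0\|<\infty$. We observe $X_1,\dots,X_n$. Let $(\psi_\theta)_{\theta\in\Theta}$ be a measurable family of predictors, each using at most $\lfloor n/2\rfloor$ lags, with
$$\|\psi_\theta\|\le B,\qquad\|\psi_\theta(x)-\psi_\theta(y)\|\le\sum_jb_j(\theta)\mathbf 1_{x_{-j}\ne y_{-j}},\qquad\sum_jb_j(\theta)\le L.\tag{2.4}$$
Uniformly bounded predictors that satisfy the Lipschitz condition of [1] on bounded or clipped inputs have this form. The risk and the empirical risk are
$$R(\theta)=\mathbb E\|X_0-\psi_\theta(X_{<0})\|,\qquad r_n(\theta)=\frac1{\lceil n/2\rceil}\sum_{t=\lfloor n/2\rfloor+1}^n\|X_t-\psi_\theta(X_{<t})\|.$$
Given a prior $\Pi$, which may mix several models and memories, the Gibbs measure $\hat\rho_\lambda$ has density proportional to $e^{-\lambda r_n}$ with respect to $\Pi$.

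## 3. Main results

### 3.1. Concentration and oracle inequality

**Theorem 3.1.** *Assume (SIM) with $a_j=o(j^{-3/2})$. There is a unique stationary law $\pi_0$. There is also $D<\infty$, depending only on $(a_j)$, with the following property. If a measurable $h:\mathcal X^n\to\mathbb R$ satisfies $|h(x)-h(y)|\le\sum_ic_i\mathbf 1_{x_i\ne y_i}$, then for all $\lambda\in\mathbb R$,*
$$\pi_0\big[e^{\lambda(h-\pi_0[h])}\big]\le\exp\Big(\frac{\lambda^2D^2}8\sum_{i=1}^nc_i^2\Big).$$

**Corollary 3.2.** *Under the same assumptions and in the setting of Subsection 2.3, put $\kappa=D(2B+L)$. For each $\lambda>0$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$\hat\rho_\lambda[R]\le\inf_\rho\Big\{\rho[R]+\frac{\lambda\kappa^2}n+2\,\frac{\mathcal K(\rho,\Pi)+\ln(2/\varepsilon)}\lambda\Big\}.$$

For $M\ge2$ predictors, the uniform prior and $\lambda=\sqrt{n\ln M}$ give a remainder of order $\sqrt{\ln M/n}$ at any fixed confidence level.

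### 3.2. Existence of innovations

**Theorem 3.3.** *Assume (SIM) with $a_j=o(j^{-3/2})$. Then $\pi_0$ has innovations.*

The condition cannot be weakened to $O(j^{-3/2})$, even for finite-valued, uniformly mixing chains.

**Theorem 3.4.** *There are a kernel $P$ on four letters and an integer $m$ with the following properties.*

1. *All transition probabilities are at least $1/8$, and (SIM) holds with $a_j=O(j^{-3/2})$. If two pasts share their last $n\ge1$ letters, their transition laws are within $m/(2n)$ in total variation.*
2. *There is a unique stationary law, and it is $\varphi$-mixing.*
3. *For every co-adapted pair and every $n\ge1$, on the event that $X$ and $X'$ disagree somewhere in $(-m,0]$,*
$$\mathbb P\big(X\text{ and }X'\text{ disagree somewhere in }(nm-m,nm]\ \big|\ \mathcal H_0\big)\ge0.98 .$$
4. *The filtration of the stationary process is not standard. In particular, its law has no innovations.*

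### 3.3. Comments on the main results

**3.3.1. Comparison with other results.** For finite alphabets with transition probabilities bounded below, the uniqueness in Theorem 3.1 follows from Johansson, Öberg and Pollicott [18], since $A_n=o(n^{-1/2})$. Gallesco and Takahashi [15] derive mixing rates and a Hoeffding-type bound for kernels with square summable variations. The Gaussian bounds of [8] assume contraction or summable variations, and the latter corresponds to $\sum_jja_j<\infty$. Theorem 3.1 assumes neither. It also covers chains with unbounded $\theta_{\infty,n}(1)$; see Subsection 4.2.

Let $\delta_n$ be the largest total variation distance between the transition laws of two pasts sharing their last $n$ letters. Improving on [4], Ceillier [6] proves standardness on finite alphabets when $2\delta_0<1$ and $\sum_k\prod_{n\le k}(1-2\delta_n)=\infty$. This allows $\delta_n=1/(2n)$ for large $n$. Theorem 3.4 shows that the order $1/n$ is optimal among conditions on $\delta_n$ alone, whereas Theorem 3.3 covers chains with $\delta_n$ almost as large as $n^{-1/2}$.

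The criteria of [6, Theorem 3] and [7] use influences averaged under the stationary law. We also use averages, and Theorem 3.1 is what allows us to estimate them from the kernel. Our bounds on them need not be summable.

Non-standard filtrations are known for the $T,T^{-1}$ process [16] and for nonstationary laws equivalent to a product measure [13]. We know of no earlier example that is stationary, finite-valued and uniformly mixing.

**3.3.2. Origin of the tools.** Coupling over blocks of growing length comes from [18]. Closing a contraction at one finite scale is in the spirit of Dobrushin and Shlosman [10]. Lemma 5.4 is a known coupling [2], used on finite alphabets in [6]. Disproving standardness through co-adapted pairs is the cosiness method of Tsirelson; see [14]. Lemma 5.5 is an analogue, for adapted processes, of the $1/r^2$ percolation theorem of Newman and Schulman [19]. The passage to Corollary 3.2 is the usual PAC-Bayesian argument [1, 5].

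**3.3.3. Scope.** Assumption (SIM) requires equivalent conditional laws and bounded influences. It therefore complements the contraction condition of [12] and does not contain it. The map $F$ in Theorem 3.3 is in general not Lipschitz. We prove that the rate is optimal for Theorem 3.3, and make no such claim for Theorem 3.1.

## 4. Applications

### 4.1. Nonlinear autoregressions

Let $P(\cdot\mid x)$ be Gaussian with mean $\mu(x)$ and standard deviation $s(x)\ge s_0>0$. Assume that, for a nonincreasing sequence $(b_j)$,
$$|\mu(x)-\mu(y)|+|s(x)-s(y)|\le\sum_jb_j\mathbf 1_{x_{-j}\ne y_{-j}}.$$

**Corollary 4.1.** *If $b_j=o(j^{-3/2})$, then Theorems 3.1 and 3.3 and Corollary 3.2 apply. Moreover, there is $C<\infty$ such that, for every $p$, some predictor with $p$ lags, bounded by $\sup|\mu|$ and with influences at most $b_j$, has risk at most*
$$\mathbb E|X_0-\mu(X_{<0})|+C\Big(\sum_{j>p}b_j^2\Big)^{1/2}.$$

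The first term is the smallest possible risk, so using only $p$ lags costs $o(1/p)$.

The corollary covers additive models $\mu(x)=\sum_jg_j(x_{-j})$ with measurable $g_j$ such that $\sup|g_j|=o(j^{-3/2})$ and each $g_j$ is bounded. It also covers neural networks
$$\mu(x)=\sum_{i=1}^\ell c_i\,\phi\Big(w_{i0}+\sum_{j\ge1}w_{ij}\chi(x_{-j})\Big),$$
with $\phi$ Lipschitz, $\chi$ bounded and $w_{ij}=o(j^{-3/2})$. The weights may be arbitrarily large.

### 4.2. Categorical and count series

**Corollary 4.2.** *Let $b_j=o(j^{-3/2})$ and $\eta>0$. Theorems 3.1 and 3.3 apply in each of the following cases.*

1. *The alphabet is finite, all transition probabilities are at least $\eta$, and $d_{TV}(P(\cdot\mid x),P(\cdot\mid y))\le\sum_jb_j\mathbf 1_{x_{-j}\ne y_{-j}}$.*
2. *$P(\cdot\mid x)$ is Poisson with mean $\mu(x)\ge\eta$, and $|\mu(x)-\mu(y)|\le\sum_jb_j\mathbf 1_{x_{-j}\ne y_{-j}}$.*

For example, take $X_t=\pm1$ with conditional mean $\tanh(b\sum_jj^{-\gamma}X_{t-j})$, where $b>0$ is arbitrary and $3/2<\gamma\le2$. Couple monotonically the chains started from the two constant pasts. Their means at time $t$ differ by at least a constant times $t^{1-\gamma}$, which is not summable. Since the kernel is continuous and positive, it follows that
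$$\|\mathbb E(X_1+\dots+X_n\mid X_{\le0})\|_\infty\to\infty.$$
Hence $\theta_{\infty,n}(1)$ is unbounded, although Theorem 3.1 holds.

## 5. Proofs

### 5.1. Useful lemmas

The lemmas are proved in Subsection 5.5. The first three assume (SIM) with $a_j=o(j^{-3/2})$.

Let $h$ be a measurable function of finitely many coordinates of $\mathcal X^{\mathbb Z}$. Suppose that changing coordinate $s$ changes $h$ by at most $c_s$, where $c$ has finite support. For a history $x=(x_s)_{s\le t}$, let $\Phi_t(x)$ be the expectation of $h$ when the chain is continued from $x$.

**Lemma 5.1.** *There are an integer $r$ and nonnegative numbers $(\gamma_i)_{i\in\mathbb Z}$ with $\sum_i\gamma_i\le4r$, depending only on $(a_j)$, such that the following holds with $\bar c_t=\sum_i\gamma_ic_{t+i}$.*

*(a) Changing $x_t$ changes $\Phi_t(x)$ by at most $\bar c_t$.*

*(b) If $c_s=0$ for all $s\le t$, then $\sup\Phi_t-\inf\Phi_t\le\sqrt r\sum_{s\ge t+r}A_{s-t-r}\,\bar c_s$.*

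We put $D=4r$. Theorem 3.1 uses only this lemma, and the next two lemmas use Theorem 3.1. Let $\pi$ be the law of the past under $\pi_0$.

**Lemma 5.2.** *Let $G$ be a measurable Hilbert-valued function of the past with $\|G(x)-G(y)\|\le\sum_jc_j\mathbf 1_{x_{-j}\ne y_{-j}}$ and $\sum_jc_j<\infty$. For every law $\rho$ on pasts,*
$$\rho\big[\|G-\pi[G]\|^2\big]\le4D^2\Big(\sum_jc_j^2\Big)\big(1+\mathcal K(\rho,\pi)\big).$$

For a word $z$ of length $n$, put $f_n(z)=\int f(xz)\,\pi(dx)$.

**Lemma 5.3.** *Let $\delta\in(0,1]$, and let $U,U'$ be random pasts whose laws are both at most $\pi/\delta$. Given $(U,U')$, let $Z^n=(Z_1,\dots,Z_n)$ be the continuation of the chain from $U$. For $V=U$ and for $V=U'$,*
$$\mathbb E\|f(VZ^n)-f_n(Z^n)\|^2\le C\big(1+\ln(1/\delta)\big)\sigma_n^2,\qquad n\ge0,$$
*where $C$ depends only on $(a_j)$.*

Under (SIM) the laws $Q_v$ are equivalent. Fix one of them, $\nu$, and jointly measurable positive densities $q_v=dQ_v/d\nu$.

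**Lemma 5.4.** *There are a random element $\xi$ of a standard Borel space and a measurable map $\Gamma$ such that $\Gamma(v,\xi)$ has law $Q_v$ and, for all $v,w$ and measurable $A$,*
$$\mathbb P\big(\Gamma(v,\xi)=\Gamma(w,\xi)\in A\big)\ge\frac{\int_A\min(q_v,q_w)\,d\nu}{1+d_{TV}(Q_v,Q_w)}.$$

**Lemma 5.5.** *Let $(M_i)_{i\in\mathbb Z}$ be $\{0,1\}$-valued and adapted to $(\mathcal G_i)$. Suppose that for all $i$ and all $N\ge1$,*
$$\mathbb P(M_{i+1}=\dots=M_{i+N}=0\mid\mathcal G_i)\le10^{-3}\quad\text{on }\Big\{\sum_{i-2N<j\le i}M_j\ge N/2\Big\}.\tag{5.1}$$
*Then $\mathbb P(M_{i+n}=1\mid\mathcal G_i)\ge0.98$ on $\{M_i=1\}$, for all $n\ge1$.*

### 5.2. Proofs of Theorem 3.1 and Corollary 3.2

Fix a finite set $J\subset\mathbb Z$. Apply Lemma 5.1(b) to $[0,1]$-valued functions of $X_J$, with $c=\mathbf 1_J$. Since $\bar c$ is summable and $A_n\to0$, the bound tends to zero as $t\to-\infty$.

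The law of $X_J$ for a chain started before $t$ is a mixture of its laws for chains started at $t$. These laws therefore converge in total variation as $t\to-\infty$, uniformly in the initial history. The limits are consistent and shift invariant, so they define a stationary process, with law $\pi_0$.

Freezing the lags beyond $n$ changes the kernel by at most $A_n$ in total variation. Hence the identity
$$\mathbb E\big[\mathbf 1_E\big(\mathbf 1_A(X_0)-P(A\mid X_{<0})\big)\big]=0,$$
for cylinder events $E$ of the past, passes to the limit. Thus $\pi_0$ is a stationary law. The marginals of any other stationary law are mixtures of the laws considered above, which proves uniqueness.

Under $\pi_0$, the sequence $\Phi_t(X_{\le t})$ is a martingale. It equals $h$ for large $t$ and tends uniformly to $\pi_0[h]$ as $t\to-\infty$. By Lemma 5.1(a), its increment at time $t$ lies, given the past, in an interval of length $\bar c_t$. Young's inequality gives $\sum_t\bar c_t^{\,2}\le D^2\sum_tc_t^2$. Hoeffding's lemma now proves Theorem 3.1.

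For the corollary, subtract from $r_n(\theta)$ the average of $\|X_t\|$ over the same times, and call the result $h_\theta$. This subtraction changes neither the Gibbs measure nor differences of risks. By (2.4), changing one observation changes $h_\theta$ by at most $2(2B+L)/n$. Therefore
$$\pi_0\big[e^{\pm\lambda(h_\theta-\pi_0[h_\theta])}\big]\le e^{\lambda^2\kappa^2/(2n)}.$$
Integrate against $\Pi$, then use Markov's inequality and (2.2). With probability at least $1-\varepsilon$, for all $\rho$,
$$\big|\rho\big[h_\theta-\pi_0[h_\theta]\big]\big|\le\frac{\lambda\kappa^2}{2n}+\frac{\mathcal K(\rho,\Pi)+\ln(2/\varepsilon)}\lambda .$$
Apply this to $\hat\rho_\lambda$ and to $\rho$, and use that $\hat\rho_\lambda$ minimizes $\rho[h_\theta]+\mathcal K(\rho,\Pi)/\lambda$. ∎

### 5.3. Proof of Theorem 3.3

Put $F(x;\xi)=\Gamma(f(x),\xi)$. Start (1.1) at time $-n$ from a past with law $\pi$, independent of the later innovations. The resulting joint laws are consistent as $n$ grows. Kolmogorov's theorem gives a stationary pair $(X,\xi)$ solving (1.1), in which $X$ has law $\pi_0$ and $\xi_t$ is independent of $(X_s,\xi_s)_{s<t}$. It remains to prove causality.

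Let $X'_{\le0}$ be an independent past with law $\pi$, and continue it with the same $\xi_1,\xi_2,\dots$. We claim that
$$\inf_{t\ge1}\mathbb P(X_t\ne X'_t)=0.\tag{5.2}$$

Suppose instead that all these probabilities are at least $\delta>0$. Fix $t$, and let $(U,U')$ have the law of $(X_{\le t},X'_{\le t})$ given $X_t\ne X'_t$. Both marginals are at most $\pi/\delta$. With $Z$ as in Lemma 5.3, put
$$v_n=f(UZ^n),\qquad w_n=f(U'Z^n),\qquad e_n=\mathbb E\|v_n-w_n\|^2 .$$
That lemma gives $e_n\le C_\delta\sigma_n^2$, with $C_\delta$ independent of $t$.

Apply Lemma 5.4 at $N$ successive times. Given $X_t\ne X'_t$, the probability that the two processes agree at $t+1,\dots,t+N$ is at least
$$\mathbb E\prod_{n=0}^{N-1}\frac{\min\{1,(q_{w_n}/q_{v_n})(Z_{n+1})\}}{1+d_{TV}(Q_{v_n},Q_{w_n})}.\tag{5.3}$$
Since $\ln^+u\le(u-1)^+$,
$$Q_v[\ln^+(q_v/q_w)]=\mathcal K(Q_v,Q_w)+Q_v[\ln^+(q_w/q_v)]\le\mathcal K(Q_v,Q_w)+d_{TV}(Q_v,Q_w).$$
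By Jensen's inequality, (SIM) and (2.1), the quantity (5.3) is at least
$$\exp\Big(-\sum_{n<N}\big(e_n+2\sqrt{e_n}\big)\Big).$$
Now $\sigma_n=o(1/n)$, so the sum is $o(\ln N)$. For large $N$, independently of $t$, (5.3) is therefore at least $N^{-1/2}$.

The events
$$\{X_t\ne X'_t,\ X_s=X'_s\text{ for }t<s\le t+N\},\qquad 1\le t\le N,$$
are disjoint, and each has probability at least $\delta N^{-1/2}$. This is impossible for large $N$, which proves (5.2).

By Fubini's theorem, for each $t$ we may fix the value of $X'_{\le0}$ without increasing $\mathbb P(X_t\ne X'_t)$. Then $X'_t$ is a function of $\xi_1,\dots,\xi_t$. By (5.2) and stationarity, $X_0$ agrees with a $\sigma(\xi_s,s\le0)$-measurable variable outside an event of arbitrarily small probability. Hence $X_0$ is almost surely a function of $(\xi_s)_{s\le0}$. ∎

### 5.4. Proof of Theorem 3.4

**The kernel.** The alphabet is $\{-1,1\}^2$, and the letter at lag $j$ is written $(y_j,s_j)$. Let $m=2^{k_0}$, where $k_0\ge14$ is even and so large that
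$$(191/192)^{\lfloor\sqrt m/4000\rfloor}\le10^{-3}.\tag{5.4}$$
For $k\ge k_0$ put $d_k=8(k+1)$, so that $d_k\le2^{k-7}$.

Choose functions $\epsilon_{k,1},\dots,\epsilon_{k,2^{k+1}}$ from $\{-1,1\}^{4(k+1)}$ to $\{-1,1\}$ that are four-wise independent fair signs when their argument is uniform. To construct them, following [17], read the argument as a polynomial of degree at most three over the field with $2^{k+1}$ elements. Evaluate it at each element and keep one fixed bit of each value.

Evaluate these functions at $(s_2,s_4,\dots,s_{d_k})$ and set
$$Y_k(x)=2^{-k/2}\sum_{2^{k-4}<j\le2^k}\big(y_j\epsilon_{k,2j-1}+s_j\epsilon_{k,2j}\big),$$
$$g(x)=\frac12+\frac m{64}\sum_{k\ge k_0}2^{-k}s_{2k+1}\operatorname{clip}(Y_k(x)),$$
where clip is the projection onto $[-8,8]$. Then $1/4\le g\le3/4$. Given the past $x$, the first component of the next letter equals $1$ with probability $g(x)$, and the second component is an independent fair sign.

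**Proof of 1.** We have $\mathcal K(P(\cdot\mid x),P(\cdot\mid x'))\le\frac{16}3(g(x)-g(x'))^2$, so we may take $f=3g$.

Lag $j$ occurs as a summand of $Y_k$ for at most four values of $k$, all with $2^k\ge j$. This contributes $O(j^{-3/2})$ to its influence on $g$. It occurs in the arguments of the $\epsilon_{k,i}$, or as $s_{2k+1}$, only when $d_k\ge j$. Because of the clipping, this contributes $O(2^{-j/8})$.

The $k$-th term involves only lags up to $2^k$. If two pasts share their last $n$ letters, then
$$|g(x)-g(x')|\le\frac m4\sum_{2^k>n}2^{-k}\le\frac m{2n}.$$
In particular $g$ is continuous, so the bounds for single lags add up to (SIM).

**Proof of 2.** A stationary law exists because the kernel is continuous on a compact space. Let $\eta_n$ be the largest total variation distance between the laws of the entire future, given two pasts sharing their last $n$ letters. The chain rule bounds the corresponding divergence by a constant times $1/(n+1)$. By (2.1), $\eta_0<1$ and $\eta_n\to0$.

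Let $\zeta(l)$ be the largest total variation distance between the laws of $(X_t)_{t>l}$, given two arbitrary histories up to time $0$. Coupling the first $n$ letters maximally gives
$$\zeta(n+l)\le\eta_n+\eta_0\zeta(l).$$
Since $\zeta$ is nonincreasing, its limit is at most $\eta_n/(1-\eta_0)$ for every $n$, and so is zero. This gives uniqueness and $\varphi$-mixing.

**Proof of 3.** Let $M_i$ indicate a disagreement in $(im-m,im]$, and let $\mathcal G_i=\mathcal H_{im}$. By Lemma 5.5, it suffices to check (5.1).

Put $t_0=im$, and suppose that there are at least $N/2$ disagreements in $(t_0-2Nm,t_0]$. Choose $k$ with $3Nm\le2^k<6Nm$, and put $w=1000N\sqrt m$. Then $w\ge d_k$. Let $\tilde X$ equal $X'$ up to time $t_0$ and $X$ afterwards. For $t_0+Nm/2<t\le t_0+Nm$, put
$$\Delta_t=g(X_{<t})-g(\tilde X_{<t}).$$
We first show that
$$\mathbb P\big(|\Delta_t|\ge1/w\ \big|\ \mathcal H_{t-d_k-1}\big)\ge1/96.\tag{5.5}$$

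The two pasts agree at all lags up to $Nm/2>2^{k-4}$, so the terms with index at most $k-4$ cancel. In the remaining terms, the summation indices $j$ exceed $2^{k-7}\ge d_k$. Given $\mathcal H_{t-d_k-1}$, the variable $\Delta_t$ therefore depends only on the common signs $s_1,\dots,s_{d_k}$. These are independent and fair because the pair is co-adapted. Among the remaining terms, $s_{2k+1}$ occurs only as the factor of the $k$-th.

The assumed disagreements lie at lags in $(2^{k-4},2^k]$. Thus $V=Y_k(X_{<t})-Y_k(\tilde X_{<t})$ is a linear combination of four-wise independent signs. Conditionally,
$$\mathbb EV^2\ge2N2^{-k}\ge\frac1{3m},\qquad\mathbb EV^4\le3(\mathbb EV^2)^2.$$
The Paley–Zygmund inequality gives $V^2\ge1/(6m)$ with probability at least $1/12$.

Each of the two values of $Y_k$ has second moment at most $2$, so clipping affects one of them with probability at most $1/16$. With probability at least $1/48$, the $k$-th term of $\Delta_t$ therefore has absolute value at least
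$$\frac m{64}\,2^{-k}(6m)^{-1/2}\ge\frac1w .$$
Given the other signs, at least one of the two values of $s_{2k+1}$ makes $|\Delta_t|$ at least this large. This proves (5.5).

Now take an interval $(u,u+2w]$ inside $(t_0+Nm/2,t_0+Nm]$, and work on the event that there is no disagreement in $(t_0,u]$. Let $q$ be the probability, given $\mathcal H_u$, of a disagreement in this interval.

If no disagreement occurs in $(u,t)$, then $X'_{<t}=\tilde X_{<t}$, and so $\mathbb P(X_t\ne X'_t\mid\mathcal H_{t-1})\ge|\Delta_t|$. By (5.5), each $t\in(u+w,u+2w]$ is the first disagreement with conditional probability at least $(1/96-q)/w$. Summing over these $w$ times gives $q\ge1/96-q$, that is, $q\ge1/192$.

There are $\lfloor\sqrt m/4000\rfloor$ disjoint intervals of this kind. Hence (5.4) gives (5.1).

**Proof of 4.** Suppose that $X$ is adapted to an independent sequence $\xi$ and satisfies (2.3). Replace $(\xi_s)_{s\le-nm}$ by an independent copy, obtaining $\xi'$, and let $X'$ be the corresponding process. By (2.3), the pair is co-adapted for the filtration generated by $(\xi,\xi')$.

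At time $-nm$ the two second components are independent fair signs, so they disagree with probability $1/2$. By 3, shifted in time, the processes disagree in $(-m,0]$ with probability at least $0.49$, for every $n$.

On the other hand, the word $(X_t)_{-m<t\le0}$ can be approximated in probability by functions of finitely many $\xi_s$. The same probability must then tend to zero as $n\to\infty$, a contradiction. ∎

### 5.5. Proofs of the lemmas

*Proof of Lemma 5.1.* For $I\subset(-\infty,t]$, let $\omega_t(I)$ be the supremum of $|\Phi_t(x)-\Phi_t(y)|$ over histories that agree outside $I$. It is monotone in $I$ and finitely subadditive.

Let $P_x^\ell$ be the law of the next $\ell$ observations. For two such histories, the chain rule and the monotonicity of $(a_j)$ give
$$\mathcal K(P_x^\ell,P_y^\ell)\le\ell\Big(\sum_{s\in I}a_{t+1-s}\Big)^2.\tag{5.6}$$

*Step 1: moving disagreements away from the present.* For $n\in\{0,1,2,4,8,\dots\}$ put $\ell_n=\max(n,1)$ and
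$$p_n=\min\big\{\sqrt{\ell_n}A_n,\ 1-\tfrac12e^{-\ell_nA_n^2}\big\}.$$
Then $p_n<1$, and $p_n\to0$ because $A_n=o(n^{-1/2})$.

Fix $b$ and write $W_n(t)=\omega_t((b,t-n])$. Couple the next $\ell_n$ observations maximally. By (5.6), (2.1) and the inequality $W_{n+\ell_n}\le W_0$,
$$W_n(t)\le(1-p_n)W_{n+\ell_n}(t+\ell_n)+p_nW_0(t+\ell_n).\tag{5.7}$$

Consider an auxiliary Markov chain started at $0$. From state $n$, it spends a time $\ell_n$ and then moves to $0$ with probability $p_n$, and to $n+\ell_n$ otherwise. Let $T_n$ be the time it takes to reach $n$. We have
$$\mathbb ET_1=\frac1{1-p_0},\qquad\mathbb ET_{2n}=\frac{\mathbb ET_n+n}{1-p_n},$$
so $\mathbb ET_n/n\to1$. Also $r^{3/2}\sum_{k\ge1}a_{kr}\to0$ as $r\to\infty$. Choose a power of two $r$ such that, with $T=T_r$,
$$\mathbb ET\le2r,\qquad r^{3/2}\sum_{k\ge1}a_{kr}\le\frac14.\tag{5.8}$$

Put $u_t=\omega_t((t-r,t])$. By (5.7), $W$ is a bounded submartingale along the auxiliary chain. Optional stopping, with $b=t-r$, gives
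$$u_t\le\mathbb E\,\omega_{t+T}\big((t-r,t+T-r]\big).\tag{5.9}$$

*Step 2: the effect of distant coordinates.* Write
$$\Phi_t(x)-\Phi_t(y)=\int\big(\Phi_{t+r}(xz)-\Phi_{t+r}(yz)\big)P_x^r(dz)+\int\Phi_{t+r}(yz)\,(P_x^r-P_y^r)(dz).$$
The last integrand has oscillation at most $u_{t+r}$ in $z$. By (5.6) and (2.1),
$$\omega_t(I)\le\omega_{t+r}(I)+\sqrt r\Big(\sum_{s\in I}a_{t+1-s}\Big)u_{t+r}.\tag{5.10}$$
Iterate this until $\Phi=h$. For $s\le t-r$, we obtain
$$\omega_t(\{s\})\le c_s+\sqrt r\sum_{k\ge1}a_{kr}u_{t+kr}.\tag{5.11}$$

*Step 3: contraction.* The interval in (5.9) has $T$ points, and (5.11) applies to each of them at time $t+T$. Hence
$$u_t\le\mathbb E\sum_{i=1}^Tc_{t-r+i}+\sqrt r\,\mathbb E\Big[T\sum_{k\ge1}a_{kr}u_{t+T+kr}\Big]=\sum_i\alpha_ic_{t+i}+\sum_i\beta_iu_{t+i}.$$
The nonnegative sequences $\alpha$ and $\beta$ defined by this equality depend only on $(a_j)$. By (5.8), their sums are at most $2r$ and $1/2$.

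Since $u$ is bounded, iteration gives $u_t\le\bar c_t$ with $\gamma=\sum_{n\ge0}\beta^{*n}*\alpha$, whose sum is at most $4r$. This proves (a).

For (b), iterate (5.10) with $I=(-\infty,t]$. The function $h$ does not depend on these coordinates, so
$$\omega_t(I)\le\sqrt r\sum_{k\ge0}A_{kr}u_{t+(k+1)r},$$
which is at most the stated bound. ∎

*Proof of Lemma 5.2.* By uniform approximation, we may assume that $G$ depends on finitely many coordinates. Put $\tau=D(\sum_jc_j^2)^{1/2}$, and assume $\tau>0$.

Apply Lemma 5.1(a) to $\langle e,G\rangle$ for every unit vector $e$. The martingale increments of $G$ then have norms at most $\bar c_t$. They are orthogonal, so $\pi[\|G-\pi[G]\|^2]\le\tau^2$.

Put $Y=(\|G-\pi[G]\|/\tau-1)^+$. Theorem 3.1, applied to $\|G-\pi[G]\|$, gives $\pi(Y\ge y)\le e^{-2y^2}$ for $y>0$. Therefore
$$\pi\big[e^{\|G-\pi[G]\|^2/(4\tau^2)}\big]\le\pi\big[e^{(1+Y^2)/2}\big]\le\tfrac43e^{1/2}\le e.$$
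Inequality (2.2) concludes the proof. ∎

*Proof of Lemma 5.3.* Let $I_n$ be the mutual information between $U$ and $Z^n$, and put $J_n=1+\ln(1/\delta)+I_n$. Given $U$, the word $Z^n$ is independent of $U'$. Its mutual information with $U'$ is therefore at most $I_n$. For $V=U$ or $V=U'$, it follows that
$$\mathbb E\,\mathcal K\big(\operatorname{Law}(V\mid Z^n),\pi\big)\le I_n+\ln(1/\delta).$$
Apply Lemma 5.2, conditionally on $Z^n=z$, to $G(x)=f(xz)$, whose coefficients are $a_{n+j}$. This gives
$$\mathbb E\|f(VZ^n)-f_n(Z^n)\|^2\le4D^2\sigma_n^2J_n.\tag{5.12}$$

It remains to bound $J_n$. Let $\tilde U$ be an independent past with law $\pi$. The increment $I_{n+1}-I_n$ is the mean divergence of $Q_{f(UZ^n)}$ from the law of $Z_{n+1}$ given $Z^n$. That law minimizes the mean divergence among all kernels depending only on $Z^n$. Hence
$$I_{n+1}-I_n\le\mathbb E\,\mathcal K\big(Q_{f(UZ^n)},Q_{f(\tilde UZ^n)}\big)\le\mathbb E\|f(UZ^n)-f(\tilde UZ^n)\|^2\le8D^2\sigma_n^2J_n.$$
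For the last inequality, subtract $f_n(Z^n)$ from both terms. The cross term vanishes on integrating $\tilde U$, and the two squares are bounded by (5.12) and Lemma 5.2.

Since $\sum_n\sigma_n^2=\sum_jja_j^2<\infty$, we obtain
$$J_n\le\big(1+\ln(1/\delta)\big)\exp\Big(8D^2\sum_jja_j^2\Big).$$
Substituting in (5.12) completes the proof. ∎

*Proof of Lemma 5.4.* Let $\xi$ be a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\nu\otimes ds$. Let $\Gamma(v,\xi)$ be the first coordinate of the point $(y,s)$ that minimizes $s/q_v(y)$. These ratios form a Poisson process of rate one, so the minimizer exists and is unique almost surely.

By Mecke's formula, the probability that $v$ and $w$ select the same point, with first coordinate in $A$, equals
$$\int_A\int_0^\infty\exp\Big(-s\int\max\Big\{\frac{q_v(y')}{q_v(y)},\frac{q_w(y')}{q_w(y)}\Big\}\nu(dy')\Big)ds\,\nu(dy).$$
The innermost integral is at most $(1+d_{TV}(Q_v,Q_w))/\min(q_v(y),q_w(y))$, which gives the inequality. Taking $w=v$ identifies the law of $\Gamma(v,\xi)$. ∎

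*Proof of Lemma 5.5.* Put $\varepsilon=10^{-3}$. Let $S$ be a walk with increments $S_j-S_{j-1}=2M_j-1$, and let
$$E_i=\inf\{n\ge1:S_{i+n}>S_i\}.$$
Call $i$ *$n$-anchored* if $S_i\ge S_{i-j}$ for $1\le j\le n$. Let $p_n$ be the smallest constant such that, for every $i$, we have $\mathbb P(E_i>n\mid\mathcal G_i)\le p_n$ almost surely on the event that $i$ is $n$-anchored. The sequence $(p_n)$ is nonincreasing, and $p_1\le\varepsilon$ by (5.1). Put $\Sigma_n=p_1+\dots+p_n$.

Suppose that $M_i=1$. Call $j\ge i$ a *record* if $S_j>S_l$ for all $i\le l<j$. A record $i+l$ is $(l+1)$-anchored and has $M_{i+l}=1$. If $i+n$ is not a record and $i+l$ is the last record before it, then $E_{i+l}>n-l$. Therefore
$$\mathbb P(i+n\text{ is not a record}\mid\mathcal G_i)\le\sum_{l=0}^{n-1}p_{\min(l+1,n-l)}\le2\Sigma_{\lceil n/2\rceil}.\tag{5.13}$$

For $n\le4N$, this is at most $2\Sigma_{2N}\le4\Sigma_N$. By Markov's inequality, with conditional probability at least $1-8\Sigma_N$ there are at least $2N$ records in $(i,i+4N]$. The walk then rises by $2N$ within $4N$ steps.

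Now let $i$ be $6N$-anchored. The event $\{E_i>N\}$ belongs to $\mathcal G_{i+N}$ and has conditional probability at most $p_N$. The interval $(i-N,i]$ contains at least $N/2$ ones, so (5.1) applies at time $i+N$. Except with conditional probability $\varepsilon$, there is a first $j\in(i+N,i+2N]$ with $M_j=1$.

At that time $S_j>S_i-2N$. By the preceding paragraph, except with conditional probability $8\Sigma_N$, the walk exceeds $S_i$ by time $j+4N\le i+6N$. We have proved that
$$p_{6N}\le p_N(\varepsilon+8\Sigma_N).$$

We deduce by induction that $p_{6^k}\le\varepsilon12^{-k}$. Indeed, if this holds up to $k$, then
$$\Sigma_{6^k}\le\sum_{l\le k}5\cdot6^l\,\varepsilon12^{-l}\le10\varepsilon,$$
and $\varepsilon+80\varepsilon\le1/12$. Thus $\Sigma_n\le10\varepsilon$ for every $n$, and (5.13) gives the conclusion. ∎

### 5.6. Proofs of the results in Section 4

*Proof of Corollary 4.1.* Using $\ln(s'/s)\le s'/s-1$, we get
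$$\mathcal K\big(\mathcal N(\mu,s^2),\mathcal N(\mu',s'^2)\big)\le\frac{(\mu-\mu')^2+3(s-s')^2}{2s_0^2}.$$
So (SIM) holds with $f=\sqrt{3/2}\,(\mu,s)/s_0$ and $a_j$ proportional to $b_j$. The functions $\mu$ and $s$ are bounded, so $X_0$ is integrable.

For a word $z$ of length $p$, define the predictor $\mu_p(z)=\int\mu(xz)\,\pi(dx)$. It inherits the bound and the influences of $\mu$. Lemma 5.3 with $\delta=1$ bounds its $L^2$ distance to $\mu$ by a constant times $\sigma_p$. The triangle inequality gives the risk bound. ∎

*Proof of Corollary 4.2.* For probability vectors with entries at least $\eta$, we have $\mathcal K(p,q)\le\|p-q\|_2^2/\eta$ and $\|p-q\|_2\le2d_{TV}(p,q)$. For Poisson laws with means $\mu,\mu'\ge\eta$, the divergence is at most $(\mu-\mu')^2/\eta$. In both cases (SIM) holds with $a_j=o(j^{-3/2})$ after rescaling the parameter. ∎
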